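# The Fundamental Lemma for Affine Systems in Batches: Order-Optimal Experiment Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to guarantee the rank condition of Willems' fundamental lemma, at depth $L$, for every controllable affine system with $n$ states and $m$ inputs. The data are noise-free and the state is measured. An input fixed in advance needs about $(m+1)(n+L)$ samples. We first show that inspecting the data once during the experiment reduces this to $O(mL+n\sqrt m)$. Then we determine, up to absolute constants, the least worst-case length of a deterministic experiment made of $r$ batches. It is $mL+rnm^{1/r}$ for $r\le\ln m$, and $mL+n+n\ln_+(m/r)$ for all larger $r$.

## I. Introduction

The fundamental lemma of Willems et al. [1], [2] represents all length-$L$ trajectories of a controllable linear system through one measured trajectory. For affine systems, Berberich et al. [3] reduced this representation to a rank condition on the input-state data. Martinelli et al. [4, Theorem 1] proved that the condition holds for controllable systems if the input is persistently exciting of order $n+L+1$. This takes at least $(m+1)(n+L+1)-1$ samples. Padoan et al. [5] weakened the hypothesis to an affine notion of excitation of order $n+L$, which takes $(m+1)(n+L)$ samples.

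For inputs fixed in advance, little room is left. Shakouri et al. [6] showed that excitation of order $n+L$ is necessary already for linear systems, so at most one more sample could be saved. Additional prior knowledge can shorten the experiment [7], but the product $mn$ appears even for the weaker goal of stabilizing every controllable plant [8]. At the other extreme, van Waarde [9] reached the minimal length for linear systems by choosing each input after examining the latest measurement; see also [10].

This letter treats the experiments between these extremes, in which the input is applied in at most $r$ open-loop batches. Such restrictions are familiar in learning theory [11]. To our knowledge, their effect on the fundamental lemma has not been determined. The contributions, all for noise-free input-state data, are the following.

- In Section II, we prove a fundamental lemma in which each batch excites only the input directions missed so far, and only the last batch needs order $n+L$. One batch recovers the results of [4] and [5]. Two batches reach the same conclusion with at most $(m+1)L+\lceil\sqrt{m+1}\,\rceil(2n+L)$ samples.
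- In Section III, we construct controllable systems that keep the data rank deficient against any deterministic batched design.
- In Section IV, we combine the two to find the least worst-case length, up to absolute constants, for all $n,m,L,r\ge1$.

**Notation.** $\mathcal H_N(\cdot)$ is the block Hankel matrix of depth $N$, $\mathbf 1$ is a vector of ones, and $\ln_+=\max\{\ln,0\}$. The space of real polynomials in $q$ of degree less than $k$ is $\mathcal P_k$, with $\mathcal P_k=\{0\}$ for $k\le0$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Persistency of Excitation in Batches

In this section, we define batched designs and derive sufficient conditions for the rank condition.

### A. Batched Designs

Consider the affine system

$$x_{t+1}=Ax_t+Bu_t+c,\qquad y_t=Cx_t+Du_t+c',\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. After $d$ inputs, the data are $u_{1:d}$ and $x_{1:d+1}$. The goal is

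$$\operatorname{Rank}\mathcal D_d=n+mL+1,\qquad \mathcal D_d=\begin{bmatrix}\mathcal H_1(x_{1:d-L+1})\\ \mathcal H_L(u_{1:d})\\ \mathbf 1^\top\end{bmatrix}.\tag{2}$$

By [3, Theorem 1], condition (2) implies that the length-$L$ input-output trajectories of (1) are exactly the affine combinations of the measured length-$L$ windows. Thus (2) gives both conclusions of [4, Theorem 1].

**Definition 1 (Design).** An *$r$-batch design* is a deterministic rule that, at most $r$ times, selects a nonempty finite block of inputs from $n,m,L$ and the data collected so far. The blocks are applied consecutively, without resetting the state. The final data must satisfy (2) for every controllable $(A,B)$, every $c$ and every $x_1$. We write $d_r^*$ for the least worst-case total length of such a design.

Counting the columns of $\mathcal D_d$ gives

$$d_r^*\ge n+(m+1)L.\tag{3}$$

Following [5], call $\Omega\in\mathbb R^{j\times T}$ *affinely exciting of order $N$* if $T\ge N$ and $\begin{bmatrix}\mathcal H_N(\Omega)\\ \mathbf 1^\top\end{bmatrix}$ has full row rank. We allow $j=0$.

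A shortest example is the *pulse sequence* of length $(j+1)N$, similar to those in [12]. It equals the $i$-th unit vector at time $iN$, for $i=1,\dots,j$, and is zero otherwise. Its length-$N$ windows are the $jN$ unit vectors and the zero vector, so it is affinely exciting of order $N$.

### B. Unexcited Directions

Let $\mathcal K_d$ be the left kernel of $\mathcal D_d$, taken to be the whole space when $d<L$. Write its elements as $f=(\xi,\eta_0,\dots,\eta_{L-1},\epsilon)$, and call $\eta_{L-1}$ the *last block* of $f$. The last blocks of the elements of $\mathcal K_d$ form the space $\Lambda_d\subseteq\mathbb R^{1\times m}$ of *unexcited directions*. Both spaces are computable from the data and are nonincreasing in $d$.

Put $f[t]=\xi x_t+\sum_{a=0}^{L-1}\eta_au_{t+a}+\epsilon$, and $\eta_{-a}=\xi A^{a-1}B$ for $a\ge1$. Iterating (1) gives

$$f[t+k]=\xi A^kx_t+\sum_{a=-k}^{L-1}\eta_au_{t+k+a}+\epsilon_k,\tag{4}$$

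where $\epsilon_k$ does not depend on $t$. If $f$ has zero last block, then (4) with $k=1$ defines a vector $\sigma f$ of the same format, with $(\sigma f)[t]=f[t+1]$.

Suppose that $(A,B)$ is controllable, $d\ge L$ and $0\ne f\in\mathcal K_d$. Then $(\xi,\eta_0,\dots,\eta_{L-1})\neq0$. By controllability there is a largest $b\in\{-n,\dots,L-1\}$ with $\eta_b\neq0$. For $k=L-1-b$,

$$\sigma^kf\in\mathcal K_{d-k},\qquad\text{and the last block of }\sigma^kf\text{ is }\eta_b.\tag{5}$$

**Definition 2.** A batch $u_{d+1:d+T}$ *excites $\Lambda_d$ with order $N$* if it equals $V\Omega$, where the rows of $V^\top$ form a basis of $\Lambda_d$ and $\Omega$ is affinely exciting of order $N$.

**Proposition 1.** *Suppose that $u_{d+1:d+T}$ excites $\Lambda_d$ with order $L+h$, where $h\ge0$. Then:*

*(i) $\dim\Lambda_{d+T}\le n/(h+1)$;*

*(ii) if $h=n$ and $(A,B)$ is controllable, then $\mathcal K_{d+T}=\{0\}$.*

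*Proof.* We have $\eta V\ne0$ for every nonzero $\eta\in\Lambda_d$. Hence no identity

$$\sum_{a=0}^{L+h-1}\zeta_au_{t+a}=\text{const},\qquad d+1\le t\le d+T-L-h+1,\tag{6}$$

can have a coefficient $\zeta_a\in\Lambda_d\setminus\{0\}$.

(i) Take $f_1,\dots,f_j\in\mathcal K_{d+T}$ with independent last blocks, and let $\xi_i$ be their state components. If $j(h+1)>n$, there is a nontrivial dependence $\sum_{i=1}^j\sum_{k=0}^h\beta_{ik}\xi_iA^k=0$. By (4), the identity $\sum\beta_{ik}f_i[t+k]=0$ then has the form (6). Let $k^*$ be the largest $k$ with some $\beta_{ik}\neq0$. The coefficient of $u_{t+k^*+L-1}$ is a nonzero element of $\Lambda_{d+T}\subseteq\Lambda_d$, a contradiction.

(ii) Suppose that $0\ne f\in\mathcal K_{d+T}$, and take $b,k$ as in (5). Since $k\le L+n-1<T$, we have $\eta_b\in\Lambda_{d+T-k}\subseteq\Lambda_d$. As in [2], [4], let $\sum_{a=0}^n\chi_az^a$ be the monic characteristic polynomial of $A$. By Cayley–Hamilton and (4), the identity $\sum_a\chi_af[t+a]=0$ has the form (6). Its coefficient of $u_{t+n+b}$ is $\eta_b\ne0$, a contradiction. ∎

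Part (i) shows what excitation of order less than $n+L$ still achieves. It leaves few directions for the next batch, which can then afford a higher order.

### C. Sufficient Conditions

**Theorem 1 (Fundamental lemma in batches).** *Let $(A,B)$ be controllable, and let $\lambda\ge2$ and $r\ge1$ be integers with $\lambda^r>m$. Before each batch, set*

$$j=\dim\Lambda_d,\qquad h=\min\Big\{n,\Big\lfloor\frac{\lambda n}{j+1}\Big\rfloor\Big\},$$

*and apply any batch that excites $\Lambda_d$ with order $L+h$. Stop after the first batch with $h=n$. Then at most $r$ batches are applied and (2) holds. If pulse sequences are used, the total length is at most*

$$r\lambda n+L\sum_{i=0}^{r-1}\Big(\Big\lfloor\frac m{\lambda^i}\Big\rfloor+1\Big)\le r\lambda n+(2m+r)L.\tag{7}$$

*Proof.* If $h<n$, Proposition 1(i) shows that the next value $j'$ of $j$ satisfies $j'\le n/(h+1)<(j+1)/\lambda$. Hence $\lambda j'\le j$. It follows that $j\le m/\lambda^i$ before batch $i+1$. At the latest before batch $r$ we have $j<\lambda$, so $h=n$ and Proposition 1(ii) applies. A pulse batch has length $(j+1)(L+h)\le(j+1)L+\lambda n$, and summing gives (7). ∎

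For $r=1$ and $\lambda=m+1$, this is the result of [5]. It implies [4, Theorem 1], because persistency of excitation of order $n+L+1$ implies affine excitation of order $n+L$ [4, Section IV].

When many batches are available, the last directions can be removed more cheaply. The next proof uses the rank-increasing step of [9].

**Proposition 2.** *Let $(A,B)$ be controllable, $d\ge L$, $\dim\mathcal K_d\le n$ and $\dim\Lambda_d\le J$ for an integer $J\ge1$. Then (2) can be reached with at most $2J+1$ further batches, of total length at most $3(n+J)$.*

*Proof.* Let $\mathcal K_d^0$ consist of the elements of $\mathcal K_d$ with zero last block. Call time $d$ *closed* if $f[d-L+2]=0$ for all $f\in\mathcal K^0_d$. This can be checked before $u_{d+1}$ is chosen, and it implies $\sigma\mathcal K_d^0\subseteq\mathcal K_d$. We use three facts.

First, if $\mathcal K_d\ne\{0\}$, we can choose $u_{d+1}$ to raise the rank. If $d$ is not closed, any input does so. If $d$ is closed, then $\Lambda_d\ne\{0\}$, since otherwise $\mathcal K_d=\mathcal K_d^0$ would be $\sigma$-invariant, contrary to (5). We then take $f\in\mathcal K_d$ with nonzero last block and choose $u_{d+1}$ so that $f[d-L+2]\neq0$.

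Second, a rank increase at a closed time leaves $\mathcal K^0$ unchanged, so it lowers $\dim\Lambda$.

Third, call a step *idle* if $\mathcal K_{d+1}=\mathcal K_d$. In that case $d$ is closed, so $\sigma\mathcal K^0_{d+1}\subseteq\mathcal K_{d+1}$, and $d+1$ is closed too. Thus the first rank increase after an idle step lowers $\dim\Lambda$.

Until (2) holds, apply batches of length $\lceil n/J\rceil$, each consisting of a rank-raising input followed by zeros. At most $J$ of them contain no idle step. If a nonfinal batch contains an idle step, then $\dim\Lambda$ drops after that step, at the latest at the first step of the next batch. So there are at most $J$ such batches. The total length is at most $(2J+1)\lceil n/J\rceil\le3(n+J)$. ∎

## III. Synthesis of Rank-Deficient Data

We now answer each batch of an arbitrary design with states that preserve some linear relations between $x_t$ and $u_t$. Each relation is realized by a shift register within the state. After a batch, the registers are reassembled, generally into fewer and longer ones, without changing the states already revealed.

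### A. Polynomial Rows

A *profile* is a possibly empty list $\nu=(\nu_1,\dots,\nu_j)$ of positive integers, to be read as register lengths. Put $|\nu|=\sum_i\nu_i$, and let $\mathcal X_\nu=\bigoplus_i\mathcal P_{\nu_i}$, viewed as a space of columns.

A *row of degree $\delta$* is a polynomial row vector whose $k$-th entry lies in $\mathcal P_{\delta-\nu_k+1}$. The degree is a label attached to the row and need not be minimal. Such a row maps $\mathcal X_\nu$ into $\mathcal P_\delta$. Its value at $\infty$ lists the coefficient of $q^{\delta-\nu_k}$ in each entry $k$. Likewise, $x(\infty)$ lists the coefficients of $q^{\nu_k-1}$ for $x\in\mathcal X_\nu$.

A family $R$ of rows whose degrees form a profile $\nu'$ is *surjective* if $R\mathcal X_\nu=\mathcal X_{\nu'}$. In that case $|\nu'|\le|\nu|$ and $R(0)$ has full row rank. We call $|\nu'|$ its *total degree*.

Fix $e\in\mathbb R[q]^j$ and an integer $T\ge0$. A row $R$ *annihilates $e$* if $Re\equiv0\pmod{q^T}$. The first lemma records properties of the order-basis algorithm of Beckermann and Labahn [13].

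**Lemma 1.** *There is a $j\times j$ polynomial matrix $F$ whose rows $F_i$ annihilate $e$ and have degrees $\mu_i\ge\nu_i$, with $\sum_i(\mu_i-\nu_i)\le T$. Moreover, $F(\infty)$ is unit lower triangular, and $\operatorname{Rank}F(z)\ge j-1$ for every $z\in\mathbb C$. The same holds if some or all $\nu_i$ are zero.*

*Proof.* Start with $F=I$ and $\mu=\nu$. At step $t=0,\dots,T-1$, call the coefficient of $q^t$ in $F_ie$ the residual of row $i$. If some residual is nonzero, choose as pivot the row with nonzero residual and lexicographically least $(\mu_i,i)$. Subtract multiples of it to cancel the other residuals. Then multiply it by $q$ and raise its degree by one.

These operations keep $F(\infty)$ unit lower triangular and $\det F$ a power of $q$. Only the rank at $z=0$ remains to be checked.

After a pivot step, the pivot row vanishes at $0$ and has a nonzero next residual. We claim that the other $j-1$ rows have independent values at $0$. This is clear after the first pivot step. If the pivot is repeated, these values do not change. If the pivot changes, the old pivot row takes a nonzero multiple of the new pivot's previous value at $0$, and the remaining values change by multiples of that value. Independence is preserved in both cases. ∎

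Fix such $F$ and $\mu$, and define

$$s(t)=\#\{i:\mu_i\le t\},\qquad\kappa(t)=\#\{i:\nu_i\le t<\mu_i\}.$$

Let $S(t)$ be the sum of the $s(t)$ smallest entries of $\nu$. Each of these entries is at most $t$. The next proof starts from the maximal-rank perturbation argument of Flanders [14].

**Lemma 2.** *Let $t\ge1$ be an integer. Every surjective family extends to a surjective family of total degree at least $S(t)-3t$. The added rows have degree $2t$ and are polynomial combinations of the $F_i$ with $\mu_i\le t$.*

*Proof.* It suffices to add one row when the total degree is $w<S(t)-3t$. Put $s=s(t)\ge1$, and let $S'$ be the sum of the $s-1$ smallest $\nu_i$. Then $w+2t<S'$. Let $\mathcal N\subseteq\mathcal X_\nu$ be the kernel of the family, so that $\dim\mathcal N=|\nu|-w$.

Among the rows $\sum_{\mu_i\le t}p_iF_i$ with $p_i\in\mathcal P_{2t-\mu_i+1}$, choose $R$ maximizing $\dim R\mathcal N$. If $R\mathcal N=\mathcal P_{2t}$, we add $R$. Suppose instead that a nonzero linear functional $\psi$ on $\mathcal P_{2t}$ vanishes on $R\mathcal N$. The space $\mathcal N'=\mathcal N\cap\ker R$ satisfies

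$$\dim\mathcal N'>|\nu|-S'.\tag{8}$$

For any other candidate row $\tilde R$ and any $x\in\mathcal N'$, we have $\tilde Rx\in R\mathcal N$. Otherwise $R+\varepsilon\tilde R$ would have larger rank on $\mathcal N$ for small $\varepsilon\neq0$. Hence $\psi(g\mathcal P_{t+1})=0$ for every $g$ in

$$\mathcal G=\operatorname{span}\{q^aF_ix:\ \mu_i\le t,\ 0\le a\le t-\mu_i,\ x\in\mathcal N'\}\subseteq\mathcal P_t.$$

Suppose that $\mathcal G$ has no common complex root and contains some $g$ of degree $t-1$. Then it contains some $g'$ coprime to $g$. Bézout's identity gives $g\mathcal P_{t+1}+g'\mathcal P_{t+1}=\mathcal P_{2t}$, which forces $\psi=0$. Therefore there is $z\in\mathbb C\cup\{\infty\}$ such that

$$F_i(z)x(z)=0\qquad\text{whenever }\mu_i\le t\text{ and }x\in\mathcal N'.$$

Complexify $\mathcal N'$. By Lemma 1, its values at $z$ span a space of dimension at most $j-s+1$.

Assume first that $z\in\mathbb C$. If $x\in\mathcal N'$ is divisible by $(q-z)^a$, the quotient also lies in $\mathcal N'$, and its entries with $\nu_k\le a$ are zero. Filtering $\mathcal N'$ by the order of vanishing at $z$ therefore gives

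$$\dim\mathcal N'\le\sum_{a\ge0}\min\big\{j-s+1,\ \#\{k:\nu_k>a\}\big\}=|\nu|-S'.$$

The equality holds because both sides are the sum of the $j-s+1$ largest $\nu_k$. For $z=\infty$, apply the same argument at $0$ to the reversed polynomials $q^{\nu_k-1}x_k(1/q)$. In either case (8) is contradicted. ∎

Lemma 2 doubles the degrees, which is too costly after a very short batch. The next lemma keeps most degrees almost unchanged, one scale at a time.

**Lemma 3.** *Let $0\le t_-<t_+\le4(t_-+1)$ be integers, and put*

$$I=\{i:t_-<\nu_i\le\mu_i\le t_+\},\qquad T_I=\sum_{i\in I}(\mu_i-\nu_i),$$

$$\gamma=1+\kappa(t_-)+\kappa(t_+),\qquad\Delta=T_I+\gamma t_+.$$

*There is a family of polynomial combinations of the $F_i$, $i\in I$, with degrees at most $2t_+$, that is surjective already on the subspace $\mathcal X_I\subseteq\mathcal X_\nu$ of columns supported on $I$. Its rows can be paired with distinct indices $i\in I$ so that their degrees satisfy $\delta_i\ge\nu_i$ and*

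$$\sum_{i\text{ paired}}(\delta_i-\nu_i)+\sum_{\substack{i\text{ unpaired}\\ t_-<\nu_i\le t_+}}\nu_i=O(\Delta).\tag{9}$$

*Proof.* Indices outside $I$ contribute at most $t_+\kappa(t_+)$ to (9), so we may assume $I\neq\emptyset$. Let $G$ be the principal submatrix of $F$ indexed by $I$. Since $G(\infty)$ is invertible, $\det G$ has degree $T_I$.

At any $z\in\mathbb C$, the rows of $F$ indexed by $I\cup\{i:\mu_i\le t_-\}$ have rank at least $|I|+s(t_-)-1$. They have at most $s(t_-)+\kappa(t_-)+\kappa(t_+)$ nonzero columns outside $I$. Deleting all columns outside $I$ leaves $G(z)$ and zero rows. Hence $\operatorname{Rank}G(z)\ge|I|-\gamma$.

By the Smith form, $\mathbb R[q]^I/G\mathbb R[q]^I$ has dimension $T_I$ and is a direct sum of at most $\gamma$ cyclic modules. Put $a=t_-+1$. Multiplying a generator of each summand by $1,q^a,q^{2a},\dots$ gives vectors $y^1,\dots,y^k$, with $k\le T_I/a+\gamma$, such that the spaces $\mathcal P_ay^l$ span the quotient. Note that $kt_+=O(\Delta)$.

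Give a vector $y$ in the target of $G$ the weight $\max_i(\deg y_i-\mu_i)$, and a vector $x$ in its domain the weight $\max_i(\deg x_i-\nu_i)$. Since $G(\infty)$ is invertible, $G$ preserves weights. Since also $\nu_i\ge a$ on $I$, any weight of at least $-a$ can be lowered by subtracting an element of $G\mathbb R[q]^I$. We may thus assume that each $y^l$ has weight less than $-a$. It follows that

$$\mathcal Y:=\bigoplus_{i\in I}\mathcal P_{\mu_i}=G\mathcal X_I+\sum_{l=1}^k\mathcal P_ay^l.\tag{10}$$

We now use Grothendieck's theorem that every algebraic vector bundle on the projective line over a field is a direct sum of line bundles $\mathcal O(b)$ [15]. The space $\mathcal Y$ consists of the global sections of $E=\bigoplus_{i\in I}\mathcal O(\mu_i-1)$. Let $Q\subseteq E$ be the subbundle generically spanned by the $y^l$. It has rank at most $k$. Its summands have nonnegative degree, because global sections span its generic fibre. Hence $H^1(Q)=0$, and $E\to E/Q$ is surjective on global sections.

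The bundle $E/Q$ is globally generated, so it equals $\bigoplus_l\mathcal O(\delta_l-1)$ with all $\delta_l\ge1$. In coordinates, the quotient map is a matrix $W$ with at least $|I|-k$ rows, of degrees $\delta_l$ relative to $(\mu_i)_{i\in I}$. It satisfies $Wy^l=0$ and $W\mathcal Y=\mathcal X_\delta$. By (10), the family $W(F_i)_{i\in I}$ is surjective on $\mathcal X_I$.

The rows of $W$ are independent over $\mathbb R(q)$, and a row of degree $\delta$ is supported on the indices with $\mu_i\le\delta$. So the $l$-th smallest row degree is at least the $l$-th smallest $\mu_i$, and hence at least the $l$-th smallest $\nu_i$, for $i\in I$. Pair them in this order. At most $k$ indices of $I$ remain unpaired. Since $\sum_l\delta_l\le\dim\mathcal Y$, the first sum in (9) is at most $T_I+kt_+$. This proves (9).

Finally, discard the rows with $\delta_i>2t_+$. For these $\nu_i<\delta_i-\nu_i$, so the left side of (9) does not increase. ∎

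### B. A Potential for Profiles

For $\theta>0$, define

$$M_\nu(\tau)=\sum_{\nu_i\le\tau}\nu_i,\qquad\Phi(\nu)=\sum_i\nu_i\ln_+\frac\theta{\nu_i}=\int_0^\theta M_\nu(\tau)\frac{d\tau}\tau.$$

The empty profile has potential zero.

**Proposition 3.** *Let $1\le|\nu|\le n$. There are surjective families annihilating $e$ whose degree profiles $\nu'$ and $\nu''$ satisfy, respectively,*

*(i) $\Phi(\nu)-\Phi(\nu')\le n\ln(2+2T/n)+3\theta/2$;*

*(ii) $\Phi(\nu)-\Phi(\nu'')\le O(T+\theta)$.*

*Proof.* (i) Start from the empty family and apply Lemma 2 for $t=1,2,\dots$. The result satisfies $M_{\nu'}(2t)\ge S(t)-3t$ for all real $t>0$. Sort both $\nu$ and $\mu$ increasingly, which preserves $\mu_i\ge\nu_i$. Then $S(t)=\sum_{\mu_i\le t}\nu_i$. Integrating against $dt/t$ over $(0,\theta/2)$ gives

$$\Phi(\nu')\ge\sum_i\nu_i\ln_+\frac\theta{2\mu_i}-\frac{3\theta}2\ge\Phi(\nu)-\sum_i\nu_i\ln\frac{2\mu_i}{\nu_i}-\frac{3\theta}2.$$

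By Jensen's inequality, the last sum is at most $|\nu|\ln(2+2T/|\nu|)$. This expression increases with $|\nu|\le n$.

(ii) Put $t_{-1}=0$. For $\ell\ge0$, let the integer $t_\ell\in[2^\ell,2^{\ell+1})$ minimize $\kappa$ on that interval. Since $\sum_{t\ge1}\kappa(t)\le T$, we have $\sum_\ell t_\ell\kappa(t_\ell)\le2T$. Let $\Delta_\ell$ be the value of $\Delta$ in Lemma 3 for $(t_-,t_+)=(t_{\ell-1},t_\ell)$, and put $\Delta_{-1}=0$. The sets $I$ for different $\ell$ are disjoint, and $t_\ell\le4t_{\ell-1}$ for $\ell\ge1$. Hence

$$\sum_{\ell:\,t_\ell\le4\theta}\Delta_\ell=O(T+\theta).\tag{11}$$

Run through the stages $\ell\ge0$ with $t_\ell\le4\theta$ in increasing order. At stage $\ell$, add the rows of Lemma 3, and then apply Lemma 2 with $t=t_\ell$. Rows from earlier stages are supported on the indices with $\nu_k\le t_{\ell-1}$, so they vanish on $\mathcal X_I$. The rows of Lemma 3 are surjective on $\mathcal X_I$. The whole family therefore stays surjective.

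After stage $\ell$, all rows have degree at most $2t_\ell$, and their total degree is at least

$$S(t_\ell)-3t_\ell\ge M_\nu(t_\ell)-t_\ell(\kappa(t_\ell)+3)\ge M_\nu(t_\ell)-3\Delta_\ell.$$

Take $\tau<\theta$, and let $\ell\ge-1$ satisfy $2t_\ell\le\tau<2t_{\ell+1}$. Counting also the paired rows of later stages, we obtain

$$M_\nu(\tau)-M_{\nu''}(\tau)\le3\Delta_\ell+\sum_{\substack{i\text{ unpaired}\\ t_\ell<\nu_i\le\tau}}\nu_i+\sum_{\substack{i\text{ paired}\\ \nu_i\le\tau<\delta_i}}\nu_i.$$

Integrate against $d\tau/\tau$ over $(0,\theta)$. The first term contributes at most $3\Delta_\ell\ln4$ for each $\ell$. An unpaired index appears only for $\nu_i\le\tau<8\nu_i$, so it contributes at most $\nu_i\ln8$. A paired index contributes at most $\nu_i\ln(\delta_i/\nu_i)\le\delta_i-\nu_i$. Every $\nu_i\le\theta$ lies in the range $(t_{\ell-1},t_\ell]$ of a stage that was run, so (9) and (11) give the claim. ∎

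### C. Realization by Controllable Systems

**Definition 3 (Relation).** Data $(u_{1:d},x_{1:d+1})$ with $x_1=0$ *carry a relation of profile* $\nu=(\nu_1,\dots,\nu_j)$, $j\ge1$, if there are real matrices $A,B,H,\Xi$ such that:

- $x_{t+1}=Ax_t+Bu_t$ and $Hu_t=\Xi x_t$ for $t\le d$;
- $H\in\mathbb R^{j\times m}$ has full row rank;
- the formal power series $\Pi=\Xi(I-qA)^{-1}$ maps $\mathbb R^n$ onto $\mathcal X_\nu$.

**Lemma 4.** *(i) Data that carry a relation violate (2), and they are generated by some controllable system (1) with $c=0$.*

*(ii) Let $u_{1:T}$ be any input with $T\ge1$ and $\nu_0:=\lceil(n+T)/m\rceil\le n$. The states can be chosen so that the data carry a relation of profile $\nu$, with $|\nu|=n$ and all $\nu_i<2\nu_0$.*

*(iii) Suppose that the data carry a relation of profile $\nu$, and that $T$ further inputs are given. There is $e\in\mathbb R[q]^j$ with the following property. For every nonempty surjective family annihilating $e$, with degree profile $\nu'$, the states can be continued so that the extended data carry a relation of profile $\nu'$.*

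*Proof.* (i) One row of the relation reads $\eta u_t=\xi x_t$ with $\eta\ne0$, so (2) fails. The states lie in the reachable subspace of $(A,B)$. If this is $\mathbb R^n$, we are done. Otherwise choose coordinates $x=(x',x'')$ in which it is $\{x''=0\}$. Let $(A_1,B_1)$ be the controllable part, and $\xi_1$ the corresponding part of $\xi$. For any $A_2$ and $b$, the same data are generated by

$$x'_{t+1}=A_1x'_t+B_1u_t,\qquad x''_{t+1}=A_2x''_t+b(\eta u_t-\xi_1x'_t).$$

The rational row $g(z)=\eta-\xi_1(zI-A_1)^{-1}B_1$ is not identically zero. Choose $(A_2,b)$ controllable, with the spectrum of $A_2$ avoiding the spectrum of $A_1$ and the zeros of $g$.

Let $(p_1,p_2)$ be a left eigenvector of the new state matrix, with eigenvalue $z$. If $p_2=0$, its product with the input matrix is $p_1B_1\ne0$. If $p_2\neq0$, then $z$ is an eigenvalue of $A_2$ and the product is $(p_2b)g(z)\ne0$. The Hautus test gives controllability.

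(ii) Apply Lemma 1 with all $\nu_i=0$ to $u(q)=\sum_{t=0}^{T-1}u_{t+1}q^t$. At most $\lfloor T/(\nu_0+1)\rfloor$ rows have degree above $\nu_0$. The values of the others at $0$ have rank at least $m-1-\lfloor T/(\nu_0+1)\rfloor$. This is at least $j:=\lfloor n/\nu_0\rfloor$, because $n/\nu_0+T/(\nu_0+1)<m$. Let $R$ consist of $j$ of these rows, chosen so that $H=R(0)$ has full row rank.

Choose $\nu_1,\dots,\nu_j\in[\nu_0,2\nu_0)$ with sum $n$, and identify $\mathbb R^n$ with $\mathcal X_\nu$. Set

$$Ax=\frac{x-x(0)}q,\qquad\Xi x=x(0),\qquad B=\frac{R(0)-R}q.$$

Then $\Pi$ is the identification map. Starting from $x_1=0$, we get

$$\sum_t\Xi x_{t+1}q^t\equiv(R(0)-R)u(q)\equiv Hu(q)\pmod{q^T}.$$

(iii) Let $\bar x$ be the continuation of the states under $(A,B)$, and put

$$e=\sum_{t=0}^{T-1}(Hu_{d+1+t}-\Xi\bar x_{d+1+t})q^t.$$

Let $R$ be a family as in the statement. The columns of $(R(0)-R)/q$ lie in $\mathcal X_{\nu'}=R\Pi\mathbb R^n$. So there is $K\in\mathbb R^{n\times j}$ with

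$$R(I+q\Pi K)=R(0).\tag{12}$$

Define

$$A'=A-K\Xi,\qquad B'=B+KH,\qquad H'=R(0)H,\qquad\Xi'=R(0)\Xi.$$

The new dynamics are $x_{t+1}=Ax_t+Bu_t+Kv_t$, where $v_t=Hu_t-\Xi x_t$. They reproduce the old data, on which $v_t=0$. On the new batch, the series $v=\sum_tv_{d+1+t}q^t$ satisfies $(I+q\Pi K)v\equiv e\pmod{q^T}$. By (12), $R(0)v\equiv Re\equiv0$. Thus $H'u_t=\Xi'x_t$ for all $t\le d+T$, and $H'$ has full row rank. Finally,

$$\Xi'(I-qA')^{-1}=R(0)(I+q\Pi K)^{-1}\Pi=R\Pi,$$

which maps $\mathbb R^n$ onto $\mathcal X_{\nu'}$. ∎

## IV. Experiment Length for Affine Systems

We can now show that the designs of Section II are optimal up to an absolute factor.

**Theorem 2 (Length of batched experiments).** *For all integers $n,m,L,r\ge1$, the least worst-case length of a deterministic $r$-batch design (Definition 1) satisfies*

$$d_r^*=\Theta\big(mL+n\,\varphi(m,r)\big),\qquad\varphi(m,r)=\begin{cases}r\,m^{1/r},&r\le\ln m,\\ 1+\ln_+(m/r),&r>\ln m.\end{cases}$$

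*Moreover,*

$$rn\Big(\frac12\Big(\frac m{5r}\Big)^{1/r}-1\Big)-m\ \le\ d_r^*\ \le\ rn\big\lceil(m+1)^{1/r}\big\rceil+(2m+r)L.\tag{13}$$

*The lower bounds hold even if it is known that $c=0$ and $x_1=0$.*

*Proof. Upper bounds.* The right side of (13) is (7) with $\lambda=\lceil(m+1)^{1/r}\rceil=\lfloor m^{1/r}\rfloor+1$. This settles the case $r\le\ln m$.

Let $r>\ln m$. Theorem 1 with $\lambda=3$ and $\lfloor\ln m\rfloor+1$ batches gives length $O(mL+n+n\ln m)$. This suffices if $r\le\sqrt m$ or $m\le2^{10}$. Since $d_r^*$ is nonincreasing in $r$, it remains to treat $32<\sqrt m<r\le m$.

Put $J=\lfloor r/4\rfloor\ge r/5$ and $p=\lceil\log_2(m/J)\rceil$. Then $1\le p\le\log_2(5r)+1\le r/2-1$. Run the design of Theorem 1 with $\lambda=2$ and pulse sequences for $p$ batches. Unless it has stopped, we now have $\dim\Lambda_d\le J$. We also have $\dim\mathcal K_d\le n$, because the first batch makes the last $mL+1$ rows of $\mathcal D_d$ independent. Proposition 2 completes the experiment. In total, at most $p+2J+1\le r$ batches are used, and the length is at most

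$$2pn+(2m+p)L+3(n+J)=O\big(mL+n+n\ln(m/r)\big).$$

*Lower bounds.* Take a design with worst-case length $d^*_r$, and set $x_1=0$ and $\theta=n/r$. Let $T_1$ be the length of its first batch, and put $\nu_0=\lceil(n+T_1)/m\rceil$.

Suppose that $\nu_0\le n$. Answer the first batch by Lemma 4(ii). The resulting profile has potential at least $n\ln(\theta/(2\nu_0))$. Fix one of the two parts of Proposition 3. Answer each later batch by Lemma 4(iii), with the family from that part, until this family is empty.

While the data carry a relation, Lemma 4(i) gives a controllable system that produces them and for which (2) still fails. The design is deterministic, so on that system it makes exactly the choices seen so far, and it must apply a further batch. Hence the family becomes empty at some batch $k\le r$, and the batch lengths satisfy $T_1+\dots+T_k\le d_r^*$.

Let $\Gamma_i$ be the bound of Proposition 3 on the loss of potential in batch $i$. Then

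$$n\ln\frac{\theta}{2\nu_0}\le\sum_{i=2}^k\Gamma_i.$$

If $\nu_0>n$, the left side is negative, and the inequality holds with $k=1$. Using $\nu_0\le(n+T_1+m)/m$, we obtain in both cases

$$\ln\frac mr\le\ln\Big(2+\frac{2(T_1+m)}n\Big)+\frac1n\sum_{i=2}^k\Gamma_i.\tag{14}$$

With Proposition 3(ii), we have $\sum_i\Gamma_i=O(d_r^*+n)$. Then (14) and (3) give $n\ln_+(m/r)=O(d_r^*)$. Together with (3), this settles the case $r>\ln m$.

With Proposition 3(i), we have $\Gamma_i/n=\ln(2+2T_i/n)+3/(2r)$. Set $T_i=0$ for $k<i\le r$. By (14) and the inequality of arithmetic and geometric means,

$$\frac m{r\exp(3/2)}\le\Big(2+\frac{2(d_r^*+m)}{rn}\Big)^r.$$

Since $\exp(3/2)<5$, the left side of (13) follows.

Finally, let $r\le\ln m$, so that $\rho=m^{1/r}\ge\exp(1)$. By (13) and (3),

$$2d_r^*\ge rn\rho\Big(\frac1{2(5r)^{1/r}}-\frac1\rho\Big).$$

The factor in parentheses exceeds $1/25$ if $r\ge25$ or $\rho\ge20$. Otherwise $r\rho<500$, and (3) gives $d_r^*\ge rn\rho/500$. Since also $d_r^*\ge mL$, the proof is complete. ∎

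**Corollary 1.** *For all $n,m,L\ge1$,*

$$d_2^*\le(m+1)L+\big\lceil\sqrt{m+1}\,\big\rceil(2n+L),\qquad d_2^*=\Theta(mL+n\sqrt m).$$

*Proof.* Use (7) with $\lambda=\lceil\sqrt{m+1}\,\rceil$ and $\lfloor m/\lambda\rfloor+1\le\lambda$. The matching lower bound follows from Theorem 2 for $m\ge8$, and from (3) for $m<8$. ∎

As an example, take $n=1000$, $m=99$ and $L=10$.

| Guarantee for (2) | Samples |
|---|---|
| One batch, hypothesis of [4] | at least 101,099 |
| One batch, hypothesis of [5] | at least 101,000 |
| Two batches, Theorem 1 with $\lambda=10$ | at most 21,100 |
| Three batches, Theorem 1 with $\lambda=5$ | at most 16,240 |

The first few inspections of the data bring the largest savings. About $\ln m$ batches reduce the term $nm$ to order $n\ln m$. Removing this logarithm is much more costly: when $n\ge mL$, Theorem 2 shows that staying within a fixed factor of (3) requires a number of batches proportional to $m$.

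The lower bounds concern guarantees that hold for every controllable system, as in [1] and [4]. They do not cover designs that may fail on exceptional systems, or randomized designs that only have to succeed almost surely on each system.

## V. Conclusion

We extended the fundamental lemma for controllable affine systems to batched experiments, in which each batch excites only the directions missed by the earlier ones. For noise-free state measurements, the resulting designs attain the least worst-case length of any deterministic design, up to absolute constants, for every number of batches. The exact leading constants for $r\ge2$, and a version that tolerates noise, remain open.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 54(4):325–329, 2005.

[2] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Systems Letters*, 4(3):602–607, 2020.

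[3] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Linear tracking MPC for nonlinear systems, Part II: The data-driven case," arXiv:2105.08567.

[4] A. Martinelli, M. Gargiani, M. Draskovic, and J. Lygeros, "Data-driven optimal control of affine systems: A linear programming perspective," arXiv:2203.12044.

[5] A. Padoan, J. Eising, and I. Markovsky, "From time series to affine systems," arXiv:2510.22089.

[6] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489.

[7] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844.

[8] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187.

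[9] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," arXiv:2102.11193.

[10] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," *Systems & Control Letters*, 197:106045, 2025.

[11] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," *Conference on Learning Theory*, pp. 39–75, 2017.

[12] M. Alsalti, V. G. Lopez, and M. A. Müller, "On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems," *IEEE Control Systems Letters*, vol. 7, 2023.

[13] B. Beckermann and G. Labahn, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM Journal on Matrix Analysis and Applications*, 15(3):804–823, 1994.

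[14] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, 37:10–16, 1962.

[15] M. Hazewinkel and C. F. Martin, "A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line," *Journal of Pure and Applied Algebra*, 25(2):207–211, 1982.
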